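# Generating the Null Space of Blind Deconvolution from Its Ambiguity Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** After lifting, the ambiguities of blind deconvolution are the rank two matrices in the null space of a linear map. Choudhary and Mitra described this ambiguity kernel by an explicit family and a recursion in the dimensions. We ask how efficiently the kernel, and each level of the recursion, generates the *whole* null space in nuclear norm. For real signals whose shorter length is $N$, we determine the worst-case loss up to absolute constants. It is of order $N$ for the explicit family. It is of order $\log N/\log k$ for level $k\ge2$ of the recursion, where at most $k$ zeros are exchanged between the signals. In particular, the full kernel loses only an absolute constant. It follows that, for every bilinear feature of two signals, a linear function of their convolution is within an absolute factor of the best worst-case estimator.

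## I. Introduction

Signals $x\in\mathbb R^m$ and $y\in\mathbb R^n$ usually cannot be recovered from their linear convolution. Choudhary and Mitra [1] studied this failure through the linear map $\mathscr S$ defined by $\mathscr S(xy^T)=x\star y$. Two pairs have the same convolution exactly when $xy^T-x'y'^T$ belongs to the rank two null space $\mathcal N(\mathscr S,2)$.

This set has dimension $m+n-3$, whereas the whole null space $\ker\mathscr S$ has dimension $(m-1)(n-1)$. The small set limits what any estimator can learn from $x\star y$, and the large one limits what a linear estimator can learn. We ask whether every element of $\ker\mathscr S$ is a sum of actual ambiguities of comparable total size. We also ask how far into the recursion of [1] those ambiguities must reach.

### A. Examples and Intuition

Let $N=\min(m,n)$. Moving a delay of $N-1$ samples from one signal to the other gives an ambiguity $Q_0$ of nuclear norm $2$. For $m=n=4$,
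$$
Q_0=\begin{bmatrix}0&0&0&-1\\0&0&0&0\\0&0&0&0\\1&0&0&0\end{bmatrix}
=\begin{bmatrix}0&0&0&-1\\0&0&1&0\\0&0&0&0\\0&0&0&0\end{bmatrix}
+\begin{bmatrix}0&0&0&0\\0&0&-1&0\\0&1&0&0\\0&0&0&0\end{bmatrix}
+\begin{bmatrix}0&0&0&0\\0&0&0&0\\0&-1&0&0\\1&0&0&0\end{bmatrix}.
$$
Each summand moves one unit of delay and belongs to the explicit family $\mathcal N_0$ of [1]. In general this decomposition has total nuclear norm $2(N-1)$. We shall see that no decomposition within $\mathcal N_0$ improves on it by more than a factor of four. One step of the recursion, however, brings the total down to order $\log N$.

The intuition comes from the frequency domain. There a null matrix is a function of two points $s,t$ on the unit circle that vanishes when $s=t$. About $\log N$ dyadic values of $|s-t|$ can be resolved, and an exchange of $k$ zeros handles about $\log k$ of them at bounded cost. The case $k=1$ is exceptional because a single real zero cannot isolate a non-real frequency.

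### B. Related Work

The description of the kernel in [1] was applied to sparse signals in [2]. Identifiability under subspace and sparsity constraints is treated in [3], [4]. It is standard to view ambiguities as redistributions of zeros; see, for example, [5]. These works do not compare the ambiguity kernel with the whole null space in norm.

In operator theory, our question for the full kernel asks whether the finite Hankel matrices are *2-hyperreflexive* with a constant independent of their size. The closest result is that of Kliś and Ptak [6], who proved 2-hyperreflexivity of the Toeplitz operators on the Hardy space; see also [7]. Davidson [8] earlier bounded the distance to the analytic Toeplitz operators by commutators. Averaging along infinite diagonals, on which the Toeplitz result rests, is unavailable for a finite matrix and fails most seriously near its corners. We know of no earlier dimension-free bound for finite matrices, and of no earlier study of the dependence on $k$.

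For the corners we use Bourgain's Grothendieck theorem for the disc algebra [9]. The idea of combining such an inequality with a cyclic vector comes from the work of Christensen [10] and Haagerup [11] on $C^*$-algebras. Our corner estimate is close to work on Foguel–Hankel operators by Bourgain [12] and by Aleksandrov and Peller [13]. Pisier's counterexample [14] shows that its analogue for vector-valued signals is false.

### C. Contributions and Organization

1. We determine, up to absolute constants and for all $m,n,k$, the cost of generating $\ker\mathscr S$ from exchanges of at most $k$ zeros (Theorem 1). For the full kernel the cost is bounded.
2. We deduce that linear estimators of bilinear features are optimal up to an absolute factor (Theorem 2).

Section II defines depth and cost. Section III gives the main result, Section IV applies it to estimation, and Section V concludes. The longer proofs are in Appendices A–C.

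### D. Notational Conventions

Indices start at zero. A vector $f$ is identified with $f(z)=\sum f_iz^i$, and a matrix $Q$ with $Q(s,t)=\sum Q_{ij}s^it^j$. We put $f\otimes g=f(s)g(t)$ and $a\wedge b=a\otimes b-b\otimes a$. The pairings $\langle A,Q\rangle=\sum A_{ij}Q_{ij}$ and $A(f,g)=\langle A,f\otimes g\rangle$ are bilinear, also for complex arguments.

The unit circle $\mathbb T$ carries normalized arc length $\sigma$. For functions, $\|f\|$ and $\|f\|_\infty$ are the $L^2$ and supremum norms on $\mathbb T$. Thus $\|f\|$ is the Euclidean norm of the coefficients. For matrices, $\|A\|$ is the spectral norm and $\|Q\|_*$ the nuclear norm. The letter $C$ denotes absolute constants that may change from line to line.

For an integer $p\ge1$, let $\chi_p(i)$ equal $1$ for $|i|\le p$, equal $0$ for $|i|\ge2p$, and be linear in between. These are the Fourier coefficients of the de la Vallée Poussin kernel $V_p$, which satisfies $\int|V_p|\,d\sigma\le3$. Hence $V_p*\phi=\sum\chi_p(i)\phi_iz^i$ has supremum norm at most $3\|\phi\|_\infty$.

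## II. System Model

### A. The Depth of an Ambiguity

Fix $m,n\ge2$ and let $N=\min(m,n)$. In polynomial notation $\mathscr S(Q)=Q(z,z)$. A nonzero $Q\in\mathcal N(\mathscr S,2)$ has rank exactly two, so $Q=u_1\otimes v_1+u_2\otimes v_2$ with $u_1v_1+u_2v_2=0$. Cancelling the greatest common divisor $g$ of $u_1$ and $u_2$ gives
$$
u_1=ga,\quad u_2=gb,\quad v_1=hb,\quad v_2=-ha,\qquad Q=g(s)h(t)\,(a\wedge b), \tag{1}
$$
with $a,b$ coprime. The confused pairs are $(ga,hb)$ and $(gb,ha)$.

**Definition 1 (Depth).** The *depth* of $Q$ is $\max(\deg a,\deg b)$. The set $\mathcal D_k$ consists of $0$ and the real elements of $\mathcal N(\mathscr S,2)$ of depth at most $k$.

The depth is the degree of the rational function $u_1/u_2$, so it does not depend on the chosen basis of the column space. It counts the zeros exchanged, including zeros at infinity. We have
$$
\mathcal D_1=\{(s-t)u(s)v(t)\}=\mathcal N_0,\qquad \mathcal D_{N-1}=\mathcal N(\mathscr S,2).
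$$

**Remark 1.** The recursion defining the set $\mathcal N_2$ of [1] sends $u_1\otimes v_1+u_2\otimes v_2$ to $u_1\otimes zv_1+zu_2\otimes v_2$. It replaces $(a,b)$ in (1) by $(a,zb)$. Conversely, a generic two-dimensional space of polynomials of degree at most $d$ has a basis $(a,zb)$ with $\deg a,\deg b<d$. By induction, the matrices reached from $\mathcal N_0$ in at most $k-1$ steps form a dense subset of $\mathcal D_k$.

### B. The Cost of a Decomposition

**Definition 2 (Cost).** For $Q\in\ker\mathscr S$, let
$$
\|Q\|_{(k)}=\inf\Big\{\sum_\nu\|Q_\nu\|_*:\ Q=\sum_\nu Q_\nu,\ Q_\nu\in\mathcal D_k\Big\},\qquad
\kappa_k(m,n)=\sup_{Q\ne0}\frac{\|Q\|_{(k)}}{\|Q\|_*}.
$$

The annihilator of $\ker\mathscr S$ is the space $\mathcal H$ of Hankel matrices. For $A\in\mathbb R^{m\times n}$, duality gives
$$
\operatorname{dist}(A,\mathcal H):=\min_{H\in\mathcal H}\|A-H\|=\max\{|\langle A,Q\rangle|:Q\in\ker\mathscr S,\ \|Q\|_*\le1\}.
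$$
The norm dual to $\|\cdot\|_{(k)}$ is
$$
\epsilon_k(A)=\sup\{|\langle A,Q\rangle|:Q\in\mathcal D_k,\ \|Q\|_*\le1\}.
$$
Therefore $\kappa_k$ is also the least constant such that
$$
\operatorname{dist}(A,\mathcal H)\le\kappa_k\,\epsilon_k(A)\quad\text{for all }A. \tag{2}
$$

## III. Generating the Null Space

Lemma 1 gives an elementary upper bound, and Proposition 1 gives the lower bounds. Proposition 2 reduces the whole null space to ambiguities that move a bounded filter between the signals. Proposition 3 decomposes these into pieces of small depth.

**Lemma 1.** *If $Q\in\ker\mathscr S$, then $R=Q/(s-t)$ satisfies $\|R\|_*\le(N-1)\|Q\|_*$. Consequently $\kappa_1\le2(N-1)$.*

*Proof.* By symmetry assume $N=n$. The relation $Q_{ij}=R_{i-1,j}-R_{i,j-1}$ gives $R_{ij}=\sum_{r=0}^{n-2}Q_{i+1+r,\,j-r}$, with entries outside the matrix read as zero. So $R$ is a sum of $n-1$ shifted submatrices of $Q$. Now take a singular value decomposition of $R$ and use $\|(s-t)\,u\otimes v\|_*\le2\|u\|\|v\|$. ∎

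**Proposition 1.** *The matrix $Q_0=s^{N-1}-t^{N-1}$ has $\|Q_0\|_*=2$, and*
$$
\|Q_0\|_{(1)}\ge\frac{N-1}{2},\qquad \|Q_0\|_{(k)}\ge\frac{\log N}{2\pi\sqrt e\,\log k}\quad(k\ge2).
$$

*Proof.* Appendix A. ∎

Say that polynomials $f,g$ *leave room $d$* if $\deg f+d<m$ and $\deg g+d<n$. Let
$$
\omega(A)=\sup|A(\phi f,g)-A(f,\phi g)|,
$$
where the supremum is over complex polynomials with $\|\phi\|_\infty,\|f\|,\|g\|\le1$ such that $f,g$ leave room $\deg\phi$. Write $A^\flat_{ij}=A_{m-1-i,\,n-1-j}$ for the time reversal of $A$.

**Proposition 2.** $\operatorname{dist}(A,\mathcal H)\le C\big(\omega(A)+\omega(A^\flat)\big)$.

*Proof.* Appendix B. ∎

**Proposition 3.** *For $2\le k\le N-1$, we have $\omega(A)\le C\,\dfrac{\log N}{\log k}\,\epsilon_k(A)$.*

*Proof.* Appendix C. ∎

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $m,n\ge2$, with $N=\min(m,n)$.*

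1. $(N-1)/4\le\kappa_1(m,n)\le2(N-1)$.
2. *For $2\le k\le N-1$,*
$$
\frac1{21}\,\frac{\log N}{\log k}\le\kappa_k(m,n)\le C\,\frac{\log N}{\log k}.
$$
3. *Every $Q\in\ker\mathscr S$ is a finite sum of matrices $Q_\nu\in\mathcal N(\mathscr S,2)$ with $\sum\|Q_\nu\|_*\le C\|Q\|_*$.*

*Proof.* Lemma 1 and Proposition 1 give Part 1 and the lower bound in Part 2. Time reversal preserves the null space, the nuclear norm and the depth, so $\epsilon_k(A^\flat)=\epsilon_k(A)$. The upper bound in Part 2 now follows from Propositions 2 and 3 and (2). Part 3 is the case $k=N-1$. ∎

All the sets $\mathcal D_k$ have the same dimension and the same linear span, but Theorem 1 separates them. A dimension-free bound holds exactly when $k$ is at least a fixed positive power of $N$.

**Remark 2.** Over $\mathbb C$, the cost is of order $\log N/\log(k+1)$ for all $1\le k\le N-1$. The proofs are the same, with two changes when $k=1$. Estimate (7) below uses a pair of complex depth one, and in (3) one takes $\theta=1/2$. The linear growth in Part 1 is thus specific to the real field.

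## IV. An Estimation Result

Even when the signals are unidentifiable, one may want a bilinear feature $x^TAy$, such as a weighted cross-correlation. For an arbitrary function $\Psi:\mathbb R^{m+n-1}\to\mathbb R$, let
$$
\operatorname{err}(\Psi)=\sup_{\|x\|,\|y\|\le1}|x^TAy-\Psi(x\star y)|.
$$
Linear estimators of a linear functional are classically optimal on convex balanced sets [16]. That result does not apply here, because the rank one matrices do not form a convex set.

Let $\delta_k(A)$ be the supremum of $|x^TAy-x'^TAy'|$ over vectors of norm at most one with $xy^T-x'y'^T\in\mathcal D_k$. It is the largest change in the feature caused by exchanging at most $k$ zeros.

**Theorem 2.** *For every $A\in\mathbb R^{m\times n}$ there is a linear $\Psi_0$ such that*
$$
\operatorname{err}(\Psi_0)\le C\inf_\Psi\operatorname{err}(\Psi)
\qquad\text{and}\qquad
\operatorname{err}(\Psi_0)\le\kappa_k\,\delta_k(A)\quad(1\le k\le N-1).
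$$
*As a bound for all $A$, the second inequality fails if $\kappa_k$ is replaced by a number below $\kappa_k/2$.*

*Proof.* The linear functions of $x\star y$ are exactly the forms $x^THy$ with $H\in\mathcal H$. The best linear error is therefore $\operatorname{dist}(A,\mathcal H)$. By the singular value decomposition, any $Q\in\mathcal D_k$ with $\|Q\|_*\le1$ equals $xy^T-x'y'^T$ with all four vectors of norm at most one. Conversely, such a difference has nuclear norm at most $2$. Thus $\epsilon_k\le\delta_k\le2\epsilon_k$, and (2) gives the second inequality and its sharpness.

Every $\Psi$ takes the same value on two confused pairs, so $\delta_{N-1}(A)\le2\operatorname{err}(\Psi)$. The first inequality now follows from $\kappa_{N-1}\le C$. ∎

## V. Conclusions

The ambiguity kernel of blind deconvolution generates the whole null space of the lifted map with a loss that does not depend on the signal lengths. We determined this loss at every level of the recursion of Choudhary and Mitra. The upper bounds are proved by duality and do not give a useful numerical constant. It remains open to find the best constant and to decide whether Part 3 of Theorem 1 holds for the convolution of images.

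## Appendix A: Proof of Proposition 1

### A. Depth One

Let $Q=(s-t)\,u\otimes v$ with $u,v$ real. On $\mathbb T$ we have $|u(\bar s)|=|u(s)|$ and $|s-t|^2+|\bar s-t|^2\ge\frac12|1-s^2|^2$. Since the nuclear norm dominates the Frobenius norm,
$$
\|Q\|_*^2\ge\iint|s-t|^2|u(s)|^2|v(t)|^2\,d\sigma\,d\sigma\ge\tfrac14\|(1-z^2)u\|^2\|v\|^2 .
$$
That is, $\|Q\|_*\ge\frac12\|(1-s^2)Q/(s-t)\|_*$ on $\mathcal D_1$. The right side is a norm on $\ker\mathscr S$, so
$$
\|Q_0\|_{(1)}\ge\tfrac12\|(1-s^2)R_0\|_*,\qquad R_0=\sum_{i+j=N-2}s^it^j .
$$
The matrix $R_0$ has spectral norm one, and $\langle R_0,(1-s^2)R_0\rangle=N-1$. This proves the first bound.

### B. General Depth

On $\ker\mathscr S$ consider the norm
$$
I(Q)=\iint\frac{|Q(s,t)|}{|s-t|}\,d\sigma\,d\sigma .
$$
Hardy's inequality $\sum|f_j|/(j+1)\le\pi\int|f|\,d\sigma$, applied to $1+z+\dots+z^{N-2}$, gives $I(Q_0)\ge\pi^{-1}\log N$. We claim that
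$$
I(Q)\le\theta^{-1}k^{\theta}\|Q\|_*\qquad(Q\in\mathcal D_k,\ 0<\theta<1). \tag{3}
$$
Taking $\theta=1/(2\log k)$ then proves the second bound.

Apply (1) to a singular value decomposition of $Q$, scaled so that
$$
\|u_1\|^2+\|u_2\|^2=\|v_1\|^2+\|v_2\|^2=\|Q\|_*.
$$
The function $W=(|a|^2+|b|^2)^{1/2}$ is positive on $\mathbb T$. Put $U=|g|W$ and $U'=|h|W$, so that $\|U\|^2=\|U'\|^2=\|Q\|_*$. Then
$$
\frac{|Q(s,t)|}{|s-t|}=U(s)U'(t)|\Gamma(s,t)|,\qquad \Gamma(s,t)=\frac{(a\wedge b)(s,t)}{(s-t)W(s)W(t)} .
$$

By Cauchy–Schwarz, $|\Gamma|\le1/|s-t|$. The integral operator with kernel $\Gamma$ has rank at most $k$. It equals
$$
(a/W)\,\mathcal C\,(b/W)-(b/W)\,\mathcal C\,(a/W),
$$
where $\mathcal Cf(s)=\mathrm{p.v.}\int f(t)(s-t)^{-1}d\sigma(t)$ has norm $1/2$ on $L^2(\mathbb T)$. So the operator has norm at most one. Its singular value decomposition gives $|\Gamma(s,t)|\le X(s)^{1/2}Y(t)^{1/2}$, where $X$ and $Y$ are the sums of the squared moduli of its left and right singular functions. In particular $\int X\,d\sigma\le k$ and $\int Y\,d\sigma\le k$. Combining the two pointwise bounds,
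$$
|\Gamma(s,t)|\le X(s)^{\theta/2}\,|s-t|^{\theta-1}\,Y(t)^{\theta/2}.
$$

Lieb's sharp Hardy–Littlewood–Sobolev inequality [15], in its form on the circle, states that for $F,G\ge0$ and $r=2/(1+\theta)$,
$$
\iint F(s)G(t)|s-t|^{\theta-1}d\sigma\,d\sigma\le c_\theta\|F\|_{L^r}\|G\|_{L^r},\qquad c_\theta=\int|1-t|^{\theta-1}d\sigma .
$$
Here $c_\theta\le\frac1\pi\int_0^\pi(2x/\pi)^{\theta-1}dx\le1/\theta$. Hölder's inequality gives $\|UX^{\theta/2}\|_{L^r}\le k^{\theta/2}\|U\|$, and likewise for $U'Y^{\theta/2}$. This proves (3). ∎

## Appendix B: Proof of Proposition 2

Let $Q\in\ker\mathscr S$ with $\|Q\|_*=1$, and put $\omega=\omega(A)+\omega(A^\flat)$. We must show $|\langle A,Q\rangle|\le C\omega$. Lemma 1 and the choice $\phi=z$ give $|\langle A,Q\rangle|\le N\omega$, so we may assume $N\ge18$. Let $p=\lfloor N/18\rfloor$ and define
$$
Q^{(1)}_{ij}=\chi_{3p}(i+j)Q_{ij},\qquad Q^{(2)}_{ij}=\chi_{3p}(m+n-2-i-j)Q_{ij},\qquad Q^{(0)}=Q-Q^{(1)}-Q^{(2)} .
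$$
The weights are constant on anti-diagonals, so all three matrices are null. Since $Q^{(1)}=\int Q(\zeta s,\zeta t)V_{3p}(\zeta)\,d\sigma(\zeta)$, we have $\|Q^{(1)}\|_*\le3$. Likewise $\|Q^{(2)}\|_*\le3$, and so $\|Q^{(0)}\|_*\le7$.

### A. The Corners

Bourgain [9] proved that every bounded linear map $T$ from the disc algebra to a Hilbert space is 2-summing. Explicitly, for every finite family $(\psi_\nu)$,
$$
\sum_\nu\|T\psi_\nu\|^2\le C\|T\|^2\,\sup_{\mathbb T}\sum_\nu|\psi_\nu|^2. \tag{4}
$$

For $u,v$ in the Hardy space $H^2$, let $\tilde A(u,v)=\sum\chi_{3p}(i+j)A_{ij}u_iv_j$. We claim that for $\phi$ in the disc algebra,
$$
|\tilde A(\phi u,v)-\tilde A(u,\phi v)|\le9\omega\|\phi\|_\infty\|u\|\|v\|. \tag{5}
$$
Only coefficients of index below $6p$ enter the left side. We may therefore truncate $u,v$ to degree below $6p$ and replace $\phi$ by $V_{6p}*\phi$, which has degree below $12p$. The truncated $u,v$ leave room for this filter. Moreover, $\tilde A$ is the integral of $A(u(\zeta\,\cdot),v(\zeta\,\cdot))$ against $V_{3p}(\zeta)$. Each of the two kernels contributes a factor $3$, which gives (5).

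Write $Q=\sum f_\nu\otimes g_\nu$ with $\sum\|f_\nu\|^2=\sum\|g_\nu\|^2=1$. By the Fejér–Riesz theorem, there is a polynomial $F$ with no zero in the closed disc such that $|F|^2=1+\sum|f_\nu|^2$ on $\mathbb T$. The functions $\psi_\nu=f_\nu/F$ lie in the disc algebra and satisfy
$$
\sum|\psi_\nu|^2\le1\ \text{ on }\mathbb T,\qquad \sum\psi_\nu g_\nu=Q(z,z)/F=0 .
$$
Define $T\psi\in(H^2)^*$ by $(T\psi)(v)=\tilde A(\psi F,v)-\tilde A(F,\psi v)$. By (5), $\|T\|\le9\sqrt2\,\omega$. Therefore, by (4),
$$
|\langle A,Q^{(1)}\rangle|=\Big|\sum_\nu\tilde A(f_\nu,g_\nu)\Big|=\Big|\sum_\nu(T\psi_\nu)(g_\nu)\Big|\le\Big(\sum_\nu\|T\psi_\nu\|^2\Big)^{1/2}\le C\omega .
$$
The same argument for $A^\flat$ and $Q^\flat$ bounds $\langle A,Q^{(2)}\rangle$.

### B. The Long Anti-Diagonals

The matrix $R=Q^{(0)}/(s-t)$ is supported on $3p\le i+j\le m+n-4-3p$. Lemma 1 gives $\|R\|_*\le7N\le Cp$. Put
$$
\alpha(i)=1-\chi_p(i),\qquad \beta(j)=1-\chi_p(n-2-j),\qquad R'_{ij}=\alpha(i)\beta(j)R_{ij},\qquad R''=R-R'.
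$$
Let $Q'=(s-t)R'$ and $Q''=(s-t)R''$. Then
$$
Q'_{ij}=\alpha(i)\beta(j)Q^{(0)}_{ij}+\big(\alpha(i-1)-\alpha(i)\big)\beta(j)R_{i-1,j}-\alpha(i)\big(\beta(j-1)-\beta(j)\big)R_{i,j-1}.
$$
Both $\alpha$ and $\beta$ take values in $[0,1]$ and have increments at most $1/p$. Hence $Q',Q''$ have nuclear norm at most $C$, and $R',R''$ have nuclear norm at most $Cp$.

Suppose an $m\times n$ matrix $Z$ is supported on $i\ge p$, $j\le n-1-p$. For $0\le r\le p$, a singular value decomposition of $s^{-r}Z$ and the filter $\phi=z^r$ give
$$
|\langle A,(1-(t/s)^r)Z\rangle|\le\omega\|Z\|_* .
$$
Both $Q'$ and $sR'$ have such support, and
$$
Q'=\frac1p\sum_{r=0}^{p-1}\big(1-(t/s)^r\big)Q'+\frac1p\big(1-(t/s)^p\big)sR' .
$$
Thus $|\langle A,Q'\rangle|\le C\omega$.

On the support of $R''$, either $i<2p$ or $j>n-2-2p$. In both cases, the bounds on $i+j$ and $N\ge18p$ give $j\ge p$ and $i\le m-2-p$. The same argument with $s$ and $t$ interchanged yields $|\langle A,Q''\rangle|\le C\omega$. ∎

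## Appendix C: Proof of Proposition 3

By scaling, assume $\epsilon_k(A)\le1$, where $k\ge2$. For a polynomial $E(s,t)$, write
$$
\Lambda(E;F,G)=\langle A,E(s,t)F(s)G(t)\rangle .
$$
We must bound $\Lambda(\phi\wedge1;f,g)$. Polynomials in this appendix may be complex.

### A. Localization

**Lemma 2.** *Let $a,b$ have degree at most $d$ and a common real factor of degree at least $d-k$. If $F,G$ leave room $d$, then*
$$
|\Lambda(a\wedge b;F,G)|\le32\|a\|_\infty\|b\|_\infty\|F\|\|G\|.
$$

*Proof.* Split the coefficients of $a,b,F,G$ into real and imaginary parts. This increases none of the four norms and preserves divisibility by a real polynomial. Each of the sixteen resulting matrices lies in $\mathcal D_k$ and has nuclear norm at most $2\|a\|_\infty\|b\|_\infty\|F\|\|G\|$. ∎

For an integer $L\ge1$ and $\zeta^{2L}=1$, let $\ell_\zeta(z)=L^{-1}\sum_{i<L}(z/\zeta)^i$. On $\mathbb T$,
$$
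|\ell_\zeta(z)|\le\min\Big\{1,\frac2{L|z-\zeta|}\Big\},\qquad \sum_{\zeta^{2L}=1}|\ell_\zeta(z)|^2=2. \tag{6}
$$
The polynomial $L(z-\zeta)\ell_\zeta$ is a unimodular multiple of the real polynomial $z^L-\zeta^L$. Removing the zeros $\zeta$ and $\bar\zeta$ from it leaves a real factor of $\ell_\zeta$ of degree at least $L-2$. Apply Lemma 2 with $a=L(z-\zeta)\ell_\zeta$ and $b=\ell_\zeta$. For $F,G$ leaving room $L$, this gives
$$
|\Lambda((s-t)\,\ell_\zeta\otimes\ell_\zeta;F,G)|\le CL^{-1}\|F\|\|G\|. \tag{7}
$$

**Lemma 3.** *Let $E$ have degree at most $D\ge1$ in each variable, with $E(z,z)=0$. For $s\in\mathbb T$, put*
$$
\rho_E(s)^2=\sum_{j\text{ odd},\ -D<j\le D}j^{-2}\,\big|E(s,se^{\mathrm i\pi j/D})\big|^2 .
$$
*If $F,G$ leave room $L-1+D$, then*
$$
|\Lambda((\ell_\zeta\otimes\ell_\zeta)E;F,G)|\le C\,(D/L)\,\|\rho_EF\|\,\|G\| .
$$

*Proof.* The quotient $R=E/(s-t)$ has degree below $D$ in each variable. Interpolation at the $D$-th roots of unity gives $R=\sum_\xi R(s,\xi)\lambda_\xi(t)$, where the Lagrange polynomials satisfy $\sum|\lambda_\xi|^2=1$ on $\mathbb T$. By (7) and Cauchy–Schwarz, the left side is at most
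$$
CL^{-1}\Big(\sum_\xi\|R(\cdot,\xi)F\|^2\Big)^{1/2}\|G\|.
$$
By Parseval's identity, $\sum_\xi|R(s,\xi)|^2$ is unchanged when the nodes are rotated. Rotate them to the points $se^{\mathrm i\pi j/D}$, which are at distance at least $2|j|/D$ from $s$. The sum is then at most $D^2\rho_E(s)^2/4$. ∎

Let $\eta_0,\dots,\eta_{2L-2}$ be the coefficients of $\ell_1^2$. They are symmetric and sum to one, so $\gamma=(2L\sum\eta_i^2)^{-1}\le1$. Define
$$
K_L(s,t)=\frac{\sum_i\eta_i^2\,s^it^{2L-2-i}}{\sum_i\eta_i^2}=\gamma\sum_{\zeta^{2L}=1}\zeta^{-2}\,\ell_\zeta(s)^2\ell_\zeta(t)^2 . \tag{8}
$$
The second equality is orthogonality of the roots of unity. Note that $K_L$ is a convex combination of monomials of total degree $2L-2$, and that $K_1=1$.

### B. Local Approximation by a Pair of Small Depth

**Lemma 4.** *Let $0<\tau\le1/8$, with $B=\tau^{-2}$ an integer, and let $P>4B$ be an integer. Let $\zeta\in\mathbb T$, $\deg\varphi<P$ and $\|\varphi\|_\infty\le1$. There are polynomials $a,b$ of degree below $P$, bounded by $C$ on $\mathbb T$, with a common real factor of degree at least $P-4B$, such that*
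$$
|a(z)-\varphi(z)|+|b(z)-1|\le C\big(\sqrt\tau+\tau P|z-\zeta|\big)\qquad(z\in\mathbb T).
$$

*Proof.* The Fejér kernel $\Phi(x)=\sum_{|r|<B}(1-|r|/B)e^{2\pi\mathrm irx}$ satisfies
$$
0\le\Phi(x)\le\big(4B\operatorname{dist}(x,\mathbb Z)^2\big)^{-1}.
$$
Let $\xi$ be a $P$-th root of unity nearest to $\zeta$, and put
$$
b(z)=\sum_{j=0}^{P-1}\mu_j(z/\xi)^j,\qquad \mu_j=P^{-1}\Phi(j/P-\tau)\ge0 .
$$
Discrete Fourier inversion shows that $b(\xi)=\sum\mu_j=1$, and that $b$ vanishes at all but $2B-1$ of the $P$-th roots of unity. In particular $\|b\|_\infty=1$.

For $j\ge2\tau P$, the point $j/P-\tau$ is at distance at least $\tau$ from $\mathbb Z$. For these $j$ we have $\mu_j\le1/(4P)$, and
$$
\sum_{j\ge2\tau P}\mu_j\le\frac1{2B}\Big(\frac1{P\tau^2}+\frac1\tau\Big)\le\tau .
$$
It follows that $\sum j\mu_j\le3\tau P$, and so
$$
|b(z)-1|\le3\tau P|z-\xi|\le3\tau P|z-\zeta|+3\pi\tau .
$$
It also follows that the part $b_1$ of $b$ with $j\ge2\tau P$ satisfies $\|b_1\|^2\le\tau/(4P)$.

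Put $\varphi_1=V_{\lceil P/4\rceil}*\varphi$ and $\varphi_2=\varphi-\varphi_1$. On $\mathbb T$, consider the trigonometric polynomial
$$
\Theta=\varphi_1b+\varphi_2\bar b .
$$
It satisfies $|\Theta|\le7$ and $|\Theta-\varphi|\le7|b-1|$, and its frequencies lie in $(-P,2P)$.

The frequencies of $\varphi_1$ are at most $(P+1)/2$, those of $\varphi_2$ exceed $P/4$, and those of $b-b_1$ are below $P/4$. Hence only $\varphi_1b_1+\varphi_2\bar b_1$ contributes frequencies outside $[0,P)$. By Cauchy–Schwarz, the moduli of the coefficients at those frequencies sum to at most $7\sqrt{2P}\,\|b_1\|\le5\sqrt\tau$.

Let $a$ be obtained from $\Theta$ by reducing each frequency modulo $P$ into $[0,P)$. Then $\|a-\Theta\|_\infty\le10\sqrt\tau$, which gives the stated estimates. At the $P$-th roots of unity $a=\Theta$, so $a$ vanishes at each such root where $b$ does. At least $P-4B$ of these common zeros form a set closed under conjugation. They supply the real factor. ∎

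### C. One Band of Scales

Set $q=\max\{2,\lfloor(k/4)^{1/6}\rfloor\}$, so that $\log k\le C\log q$.

**Lemma 5.** *If $D=\deg\varphi<8qL$ and $f,g$ leave room $2L-2+D$, then*
$$
|\Lambda(K_L\cdot(\varphi\wedge1);f,g)|\le C\|\varphi\|_\infty\|f\|\|g\| .
$$

*Proof.* We may assume $D\ge1$ and $\|\varphi\|_\infty=1$. By (8), it suffices to bound
$$
\sum_\zeta\big|\Lambda\big((\ell_\zeta\otimes\ell_\zeta)(\varphi\wedge1);\ell_\zeta f,\ell_\zeta g\big)\big| . \tag{9}
$$
By (6), $\sum_\zeta\|\ell_\zeta f\|\|\ell_\zeta g\|\le2\|f\|\|g\|$.

If $q=2$, apply Lemma 3 to each term, using $D/L<16$ and $\rho_{\varphi\wedge1}\le C$.

If $q\ge3$, put $\tau=q^{-3}$, $B=q^6$ and $P=D+1$, so that $4B\le k$. When $P\le4B$, Lemma 2 applies directly to $\varphi\wedge1$. Otherwise, take $a_\zeta,b_\zeta$ from Lemma 4 and write
$$
\varphi\wedge1=a_\zeta\wedge b_\zeta+E_\zeta .
$$
By Lemma 2, the terms $a_\zeta\wedge b_\zeta$ contribute at most $C\|f\|\|g\|$ to (9).

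Each $E_\zeta$ has degree at most $D$ in each variable and vanishes on the diagonal. On $\mathbb T^2$ it satisfies
$$
|E_\zeta(s,t)|\le C\min\big\{1,\ \sqrt\tau+\tau P(|s-\zeta|+|t-\zeta|)\big\}.
$$
For $t=se^{\mathrm i\pi j/D}$, we have $P|t-\zeta|\le P|s-\zeta|+2\pi|j|$. The elementary bound
$$
\sum_{j\ge1}j^{-2}\min(1,\delta j)^2\le C\delta\qquad(\delta>0)
$$
therefore gives
$$
\rho_{E_\zeta}(s)^2\le C\big(\tau+\min(1,\tau P|s-\zeta|)^2\big).
$$

Fix $s$ and order the $2L$-th roots of unity by their distance from $s$. The $j$-th satisfies $L|s-\zeta|\le2j$ and $|\ell_\zeta(s)|\le3/j$. Since $P\le8qL$, the same elementary bound gives
$$
\sum_\zeta\rho_{E_\zeta}(s)^2|\ell_\zeta(s)|^2\le Cq\tau=Cq^{-2}.
$$
By Lemma 3 and Cauchy–Schwarz, the terms $E_\zeta$ contribute at most
$$
C(D/L)\,q^{-1}\|f\|\|g\|\le C\|f\|\|g\|
$$
to (9). ∎

### D. Summation over the Scales

Let $\|\phi\|_\infty\le1$ and $M=\deg\phi$, and let $f,g$ leave room $M$. For $l\ge0$, put
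$$
L_l=q^l,\qquad r_l=2L_l-2,\qquad d_l=r_0+\dots+r_l\le4q^l,\qquad \Pi_l=K_{L_0}K_{L_1}\cdots K_{L_l}.
$$
Let $\psi_0=\phi$, and for $l\ge1$ let
$$
\psi_l=z^{-d_l}(\phi-V_{d_l}*\phi).
$$
These are polynomials with $\|\psi_l\|_\infty\le4$ and $\deg\psi_l\le M-d_l$. The differences $\varphi_l=\psi_l-z^{r_{l+1}}\psi_{l+1}$ satisfy
$$
\|\varphi_l\|_\infty\le8,\qquad \deg\varphi_l\le M-d_l,\qquad \deg\varphi_l<2d_{l+1}\le8qL_l .
$$

Define $H_l=\Pi_l\cdot(\psi_l\wedge1)$. Then $H_0=\phi\wedge1$. Also $H_l=0$ once $d_l>M$, and in particular once $l>\log N/\log q$. With $r=r_{l+1}$ and $K=K_{L_{l+1}}$,
$$
H_l-H_{l+1}=\Pi_l\Big[\varphi_l\wedge1+\psi_{l+1}(s)(s^r-K)-\psi_{l+1}(t)(t^r-K)\Big].
$$

The polynomial $s^r-K$ is a convex combination of the polynomials $s^{r-j}(s^j-t^j)$ with $0\le j\le r<2qL_l$. The same holds for $t^r-K$ with the variables interchanged. Moreover, $\Pi_l/K_{L_l}$ is a convex combination of monomials of total degree $d_l-r_l$. Each of the three terms of $H_l-H_{l+1}$ is therefore zero or a convex combination of polynomials
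$$
u(s)v(t)\,K_{L_l}\cdot(\varphi\wedge1),
$$
in which
$$
\|u\|_\infty\|v\|_\infty\|\varphi\|_\infty\le8,\qquad \deg\varphi<8qL_l,\qquad \max(\deg u,\deg v)+r_l+\deg\varphi\le M .
$$
The last condition says that $uf$ and $vg$ leave the room required by Lemma 5. That lemma gives
$$
|\Lambda(H_l-H_{l+1};f,g)|\le C\|f\|\|g\|.
$$
Summing over $l$, and using $\log k\le C\log q$ and $k<N$, we obtain
$$
|A(\phi f,g)-A(f,\phi g)|\le C\Big(1+\frac{\log N}{\log q}\Big)\|f\|\|g\|\le C\,\frac{\log N}{\log k}\,\|f\|\|g\| .
$$
This proves Proposition 3. ∎
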